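# The $(S)_+^1$ condition, variational inequalities and weak-star sequential compactness

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a convex subset of a Banach space $X$ which is weakly compact but not compact. We prove that all bounded continuous $(S)_+^1$ operators on $K$ satisfy the $(S)_+$ condition if and only if the unit ball of $X^*$ is weak-star sequentially compact. Their variational inequalities are all solvable if and only if every bounded sequence in $X^*$ with $\|y_{n+1}-y_n\|\to0$ has a weak-star convergent subsequence. These two properties of $X$ are equivalent when $X$ has no complemented copy of $\ell_1(\omega_1)$, and for every $X$ under the continuum hypothesis. In another model of set theory, we construct a space with the second property but not the first. The necessity of weak-star sequential compactness for the existence theorem is therefore independent of ZFC. The same independence holds for bounded upper semicontinuous multivalued mappings with nonempty convex weak-star compact values.

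**Keywords** Generalized variational inequalities · The $(S)_+^1$ condition · Weak-star Bolzano–Weierstrass property · Continuation · Independence

## 1 Introduction

Throughout, $X$ is a real Banach space and $K$ is a nonempty weakly compact convex subset of $X$. For a multivalued mapping $T:K\to2^{X^*}$, we write $\mathcal G(T)=\{(x,y):y\in T(x)\}$. A solution of the generalized variational inequality GVI$(T,K)$ is a pair $(x,y)\in\mathcal G(T)$ with
$$\langle y,u-x\rangle\ge0\quad\text{for all }u\in K.$$
For single valued $T$, the problem is denoted by VI$(T,K)$.

Two conditions are commonly used in place of monotonicity in existence theorems. One is the $(S)_+$ condition of Browder [5]; see also [11]. The other is the weaker $(S)_+^1$ condition of Isac and Gowda [15], studied for multivalued mappings in [6,8]. Chiang and Wang [7] pointed out that it is undetermined when the second condition implies the first. They proved that it does for bounded mappings if $X$ has the *weak-star Bolzano–Weierstrass property*:

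(BW) Every bounded sequence in $X^*$ has a weak-star convergent subsequence.

From this they obtained an existence theorem for bounded $(S)_+^1$ mappings [7, Theorems 2.2 and 3.5]. As far as we know, (BW) is the weakest assumption on the space under which this theorem has been proved.

We determine the exact range of both statements for bounded continuous operators. Assume that $K$ is not compact, since otherwise the $(S)_+$ condition is automatic. In Sect. 2 we show that the two conditions coincide precisely when $X$ has (BW). In Sect. 3 we show that the existence theorem holds precisely when $X$ has the following property:

(BW$_s$) Every bounded sequence in $X^*$ with $\|y_{n+1}-y_n\|\to0$ has a weak-star convergent subsequence.

Existence is proved by following a connected set of Galerkin solutions, without passing through the $(S)_+$ condition. For multivalued mappings, this method works under a property (BW$_c$) lying between (BW) and (BW$_s$).

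It remains to decide whether these properties differ. In Sect. 4 we prove that they agree if $X$ has no complemented copy of $\ell_1(\omega_1)$, or if $X\times X$ is a quotient of $X$. In particular, the existence theorem is false in $\ell_\infty$ and $L_\infty[0,1]$. Under the continuum hypothesis or Martin's axiom, they agree for every $X$. In Sect. 5 we construct, in a forcing extension, a space with (BW$_c$) and without (BW). Thus the usual axioms of set theory, ZFC, do not decide whether the hypothesis of Chiang and Wang is necessary for their existence theorem.

## 2 The $(S)_+$ and $(S)_+^1$ conditions

We write $X_s^*$ for $X^*$ with the weak-star topology, and $B^*$ for its unit ball with that topology. The set $K$ carries the norm topology. A mapping $T$ on $K$ is *bounded* if $T(K)$ is norm bounded. A single valued operator is *continuous* if it is norm-to-norm continuous.

As in [7], $T$ satisfies the $(S)_+$ condition if $\{x_k\}$ has a subsequence converging to $x$ in norm whenever $(x_k,y_k)\in\mathcal G(T)$,
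$$x_k\xrightarrow{w}x\quad\text{and}\quad\liminf_{k\to\infty}\langle y_k,x-x_k\rangle\ge0.\tag{1}$$
It satisfies the $(S)_+^1$ condition if this is required only when $\{y_k\}$ is also weak-star convergent.

The closed linear span $Y$ of $K$ is weakly compactly generated. Hence $Y$ has (BW) [1]. It also has an equivalent norm $q$ such that $x_k\xrightarrow{w}x$ and $q(x_k)\to q(x)$ imply $x_k\to x$ [19]. The duality mapping of $q$ need not be continuous, so we first construct a substitute.

**Lemma 2.1** *There is a bounded continuous operator $J:K\to X^*$ such that, whenever $x_k\xrightarrow{w}x$ in $K$,*
$$\liminf_{k\to\infty}\Big[\langle J(x_k),x_k-x\rangle-\tfrac12\big(q(x_k)-q(x)\big)^2\Big]\ge0.\tag{2}$$
*In particular, $J$ satisfies the $(S)_+$ condition.*

*Proof* Choose a bounded family $\{f_\alpha\}_{\alpha<\kappa}$ in $X^*$, indexed by ordinals, with $q=\sup_\alpha f_\alpha$ on $Y$. On $Y$ put
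$$q_\alpha=\sup\big(\{0\}\cup\{f_\beta:\beta<\alpha\}\big),\qquad \Delta_\alpha=q_{\alpha+1}-q_\alpha .$$
The functions $\Delta_\alpha$ are continuous and nonnegative, and $q_\alpha=\sum_{\beta<\alpha}\Delta_\beta$. Since their total sum $q$ is continuous, $x\mapsto(\Delta_\alpha(x))_\alpha$ is continuous into $\ell_1(\kappa)$. Thus $J(x)=\sum_\alpha\Delta_\alpha(x)f_\alpha$ is bounded and continuous on $K$.

Let $x_k\xrightarrow{w}x$ and $\eta>0$. Take a finite set $F$ such that $\Delta_\beta(x)>0$ for $\beta\in F$ and $\sum_{\beta\notin F}\Delta_\beta(x)<\eta$. If $\beta$ is the largest member of $F$ below $\alpha$, then $q_\alpha(x)\le\langle f_\beta,x\rangle+\eta$. If there is none, then $q_\alpha(x)\le\eta$. Hence, for large $k$,
$$q_\alpha(x_k)\ge q_\alpha(x)-2\eta\quad\text{for all }\alpha.$$
For such $k$, and every $\alpha$ with $\Delta_\alpha(x_k)>0$,
$$\langle f_\alpha,x_k-x\rangle\ge q_{\alpha+1}(x_k)-q_{\alpha+1}(x)\ge\big(q_{\alpha+1}(x_k)-q(x)\big)^+-2\eta.$$
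The intervals $[q_\alpha(x_k),q_{\alpha+1}(x_k))$ partition $[0,q(x_k))$. Therefore
$$\langle J(x_k),x_k-x\rangle\ge\int_0^{q(x_k)}(s-q(x))^+\,ds-2\eta\, q(x_k).$$
Since $\liminf q(x_k)\ge q(x)$, this gives (2). By (2), condition (1) for $J$ forces $q(x_k)\to q(x)$, and so $x_k\to x$. ∎

**Theorem 2.2** *If $K$ is not compact, the following statements are equivalent.*

(i) *$X$ has* (BW).

(ii) *Every bounded multivalued $(S)_+^1$ mapping from $K$ into $X^*$ satisfies the $(S)_+$ condition.*

(iii) *Every bounded continuous $(S)_+^1$ operator $T:K\to X^*$ satisfies the $(S)_+$ condition.*

*Proof* The implication (i)⇒(ii) is [7, Theorem 2.2], and (ii)⇒(iii) is trivial.

Suppose that $\{f_n\}$ is bounded and has no weak-star convergent subsequence. Choose $a_n\xrightarrow{w}a$ in $K$ with no norm convergent subsequence. After passing to a subsequence of $\{a_n\}$, there are $0<r\le c$ with
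$$q(a_n)\to q(a)+4c,\qquad q(a_n-a_m)\ge3r\ \ (n\ne m),\qquad\langle f_n,a_n-a\rangle\to0.$$
Multiply $\{f_n\}$ by a positive constant so that $|f_n|\le\frac12c^2q$ on $Y$. Define
$$\delta(x)=\min\{r,\inf_nq(x-a_n)\},\qquad T(x)=\delta(x)J(x)+\sum_n\Big(1-\frac{q(x-a_n)}r\Big)^+f_n.$$
Then $T$ is bounded and continuous. As $T(a_n)=f_n$, it fails the $(S)_+$ condition.

Let (1) hold with $y_k=T(x_k)$ weak-star convergent. We may assume that $\delta(x_k)\to\delta$. Suppose first that $\{x_k\}$ meets only finitely many of the balls $\{u:q(u-a_n)<r\}$. The sum then stays in a norm compact set. If $\delta>0$, the $(S)_+$ condition for $J$ applies. If $\delta=0$, a subsequence converges to some $a_n$.

Otherwise we may assume that $\delta(x_k)=q(x_k-a_{n_k})$ with $n_k\to\infty$. If $\delta=0$, then $\|y_k-f_{n_k}\|\to0$, which is impossible. If $\delta>0$, then $q(x-a)\le\delta$, whence
$$\liminf\big(q(x_k)-q(x)\big)\ge2c,\qquad\limsup|\langle f_{n_k},x_k-x\rangle|\le c^2\delta.$$
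By (2), $\liminf\langle y_k,x_k-x\rangle\ge c^2\delta$, contrary to (1). Thus $T$ satisfies the $(S)_+^1$ condition, and (iii) fails. ∎

## 3 Generalized variational inequalities

We call $T:K\to2^{X^*}$ *regular* if it is bounded, is upper semicontinuous into $X_s^*$, and has nonempty convex weak-star compact values. Its graph is then closed in $K\times X_s^*$. Since $K$ is metrizable, this continuity assumption is equivalent to the one in [7].

A *curve* is a bounded norm continuous mapping $g:[0,\infty)\to X^*$. It is *divergent* if no sequence $\{g(t_k)\}$ with $t_k\to\infty$ is weak-star convergent. By subdividing curves and interpolating sequences linearly, one sees that (BW$_s$) holds if and only if there is no divergent curve.

A *branch* in a compact Hausdorff space $B$ is a closed connected subset of $[0,\infty)\times B$ on which the first coordinate, always denoted by $t$, is unbounded. A continuous mapping between compact Hausdorff spaces carries branches to branches. Our third property is:

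(BW$_c$) Every branch in $B^*$ contains a sequence $\{(t_k,y_k)\}$ such that $t_k\to\infty$ and $\{y_k\}$ is weak-star convergent.

The graph of a curve in $B^*$ is a branch, so (BW) ⇒ (BW$_c$) ⇒ (BW$_s$).

The next lemma rests on Browder's continuation principle [4]. We obtain the form needed here by the argument of Solan and Solan [18].

**Lemma 3.1** *Let $T$ be a regular $(S)_+^1$ mapping with $T(K)\subset B^*$, and suppose that* GVI$(T,K)$ *has no solution. Then there is a connected set $\Sigma\subset[0,\infty)\times K\times B^*$ with the following properties.*

(i) *Every $(t,x,y)\in\Sigma$ satisfies $y\in T(x)$.*

(ii) *The coordinate $t$ is unbounded on $\Sigma$, and each set $\Sigma\cap\{t\le N\}$ is compact.*

(iii) *If $(t_k,x_k,y_k)\in\Sigma$ and $t_k\to\infty$, then $\{y_k\}$ is not weak-star convergent.*

*Proof* For $x\in K$, the minimax theorem [17] gives $u_x\in K$ with $\max_{y\in T(x)}\langle y,u_x-x\rangle<0$. By regularity, the same point $u_x$ serves for all points near $x$. A partition of unity now gives a continuous $F:K\to K$ with
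$$\langle y,F(x)-x\rangle<0\quad\text{for all }(x,y)\in\mathcal G(T).\tag{3}$$
Start from a point, repeatedly add images under $F$ and take convex hulls, and then take the closure of the union. This yields a separable closed convex set $K'\subset K$ with $F(K')\subset K'$. Let $\{u_n\}_{n\ge0}$ be dense in $K'$, and put
$$K_t=\operatorname{co}\{u_0,\dots,u_n,\ u_0+(t-n)(u_{n+1}-u_0)\},\qquad n\le t\le n+1.$$
These compact sets increase continuously with $t$.

For an integer $N\ge1$, let $\Sigma_N$ be the set of all $(t,x,y)$ such that $0\le t\le N$, $x\in K_t$, and $(x,y)$ solves GVI$(T,K_t)$. It is a compact subset of $W=[0,N]\times K_N\times B^*$. Its part with $t=0$ is the connected set $\{0\}\times\{u_0\}\times T(u_0)$. Let $C_N$ be the component of $\Sigma_N$ containing this part.

We claim that $C_N$ meets $\{t=N\}$. Otherwise some relatively open and closed set $A\subset\Sigma_N$ contains $C_N$ and misses $\{t=N\}$. Choose a continuous $\theta:W\to[0,N]$ equal to $N$ on $A$ and to $0$ on $\Sigma_N\setminus A$. The mapping
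$$(t,x,y)\longmapsto\{\theta(t,x,y)\}\times\operatorname*{argmin}_{u\in K_t}\langle y,u\rangle\times T(x)$$
has closed graph and nonempty convex values in $W$. By the Fan–Glicksberg theorem [9], it has a fixed point. This point lies in $\Sigma_N$ and satisfies $t=\theta(t,x,y)$, which is impossible both on $A$ and off $A$.

Let $\Sigma$ be the closure of $\bigcup_NC_N$. It is connected and lies in the closed set $\bigcup_N\Sigma_N$, so (i) and (ii) hold.

Suppose that (iii) fails, with $y_k\xrightarrow{w^*}y$. We may assume that $x_k\xrightarrow{w}x\in K'$. By density and boundedness, $\liminf\langle y_k,u-x_k\rangle\ge0$ for all $u\in K'$. Taking $u=x$ and using the $(S)_+^1$ condition, we get $x_k\to x$ along a subsequence. Then $y\in T(x)$, and the choice $u=F(x)$ contradicts (3). ∎

**Theorem 3.2** *If $X$ has* (BW$_c$), *then* GVI$(T,K)$ *has a solution for every regular $(S)_+^1$ mapping $T$.*

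*Proof* We may assume that $T(K)\subset B^*$. If there is no solution, the image of $\Sigma$ under $(t,x,y)\mapsto(t,y)$ is a branch violating (BW$_c$). ∎

For continuous operators, we obtain a complete characterization.

**Theorem 3.3** *If $K$ is not compact, the following statements are equivalent.*

(i) *$X$ has* (BW$_s$).

(ii) VI$(T,K)$ *has a solution for every bounded continuous $(S)_+^1$ operator $T:K\to X^*$.*

*Proof* (i)⇒(ii). Suppose that VI$(T,K)$ has no solution. Rescale $T$ and take $\Sigma$ from Lemma 3.1. For each $n\ge0$, cover $\Sigma\cap\{n\le t\le n+1\}$ by finitely many nonempty relatively open subsets of $\Sigma\cap\{n-1<t<n+2\}$, on each of which $y=T(x)$ varies by less than $1/(n+1)$ in norm.

Join two of these sets when they intersect. The resulting graph is infinite, locally finite and connected. By König's lemma, it contains an infinite path $U_1,U_2,\dots$ without repetitions. Choose $(t_k,x_k,y_k)\in U_k\cap U_{k+1}$. Then $t_k\to\infty$ and $\|y_{k+1}-y_k\|\to0$. By Lemma 3.1(iii), (BW$_s$) fails.

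(ii)⇒(i). Call a curve $\phi$ *sweeping* if $\phi(t)\to0$ pointwise on $K$ as $t\to\infty$, and $\max_K\phi(t)\ge1$ for all $t$.

Suppose that $\{\phi_n\}$ is bounded in $X^*$, tends to $0$ pointwise on $K$, and satisfies $\langle\phi_n,z_n\rangle\ge c>0$ with $z_n\in K$. Passing to subsequences, we may assume first that $\{z_n\}$ converges weakly, and then that $|\langle\phi_n,z_m\rangle|\le c/2$ for $n\ne m$. Every point of the segment $[\phi_n,\phi_{n+1}]$ has value at least $c/4$ at $(z_n+z_{n+1})/2$. So the polygonal curve through the points $4\phi_n/c$ is sweeping.

Such a sequence exists. Take $z_n\xrightarrow{w}z$ in $K$ with $\inf\|z_n-z\|>0$, and norming functionals $f_n\in B^*$ for $z_n-z$. Since $Y$ has (BW), we may assume that $f_n\to f$ pointwise on $Y$, where $f\in X^*$. A tail of $\{f_n-f\}$ has the required properties. Fix a sweeping curve $\phi$.

Assume now that (i) fails, and let $g$ be a divergent curve, scaled so that $|g(t)|\le1/8$ on $K$. If $\phi$ is divergent, put $\psi=\phi$. Otherwise $\phi(t_n)\xrightarrow{w^*}h$ for some $t_n\to\infty$, and $h=0$ on $K$. Applying the construction above to $\{\phi(t_n)-h\}$, we replace $\phi$ by a sweeping curve with $\phi(t)\xrightarrow{w^*}0$, and put $\psi=\phi+g$. In both cases $\psi$ is divergent and $|\psi(t)-\phi(t)|\le1/8$ on $K$.

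There is a continuous $\tau:K\to[0,\infty)$ such that
$$\langle\phi(t),x\rangle<1/4\quad\text{for all }t\ge\tau(x).$$
Indeed, a constant works in a neighborhood of each point, and these constants can be combined by a partition of unity. Multiply $J$ by a positive constant so that $|\langle J(x),u-x\rangle|\le1/4$ for $x,u\in K$. Define
$$T(x)=-\psi(\tau(x))+e^{-\tau(x)}J(x).$$
This operator is bounded and continuous. Given $x\in K$, choose $u\in K$ with $\langle\phi(\tau(x)),u\rangle\ge1$. Then $\langle T(x),u-x\rangle\le-1/4$. Thus VI$(T,K)$ has no solution.

Finally, let (1) hold with $y_k=T(x_k)$ weak-star convergent. Since $\psi$ is divergent, $\{\tau(x_k)\}$ is bounded, and we may assume that it converges. Then $\{\psi(\tau(x_k))\}$ converges in norm, so (1) also holds with $y_k=J(x_k)$. Hence $x_k\to x$. Therefore $T$ satisfies the $(S)_+^1$ condition, and (ii) fails. ∎

**Remark 3.4** Boundedness cannot be omitted for any noncompact $K$, even in a Hilbert space. With $\phi$, $\tau$ and $J$ as above, the continuous operator $T(x)=-(1+\tau(x))\phi(\tau(x))+J(x)$ has an unsolvable variational inequality. It satisfies the $(S)_+^1$ condition, because boundedness of $\{T(x_k)\}$ implies that of $\{\tau(x_k)\}$.

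## 4 The weak-star Bolzano–Weierstrass property

We now give conditions under which (BW$_s$) implies (BW).

**Lemma 4.1** *If a Banach space $Z$ fails* (BW) *and $Z\times Z$ is isomorphic to a quotient of $X$, then $X$ fails* (BW$_s$).

*Proof* Let $\{f_n\}$ be bounded in $Z^*$ with no weak-star convergent subsequence. Consider the polygonal curve through
$$(f_1,f_1),\ (f_2,f_1),\ (f_2,f_2),\ (f_3,f_2),\ \dots$$
At every time, one of its two coordinates is a term of $\{f_n\}$, with index tending to infinity. So it is divergent. Its image under the adjoint of the quotient mapping is divergent too. ∎

We recall two cardinals; see [3]. The *tower number* $\mathfrak t$ is the least length of a well-ordered family of infinite subsets of $\mathbb N$, decreasing modulo finite sets, such that no infinite set is almost contained in all of them. The *splitting number* $\mathfrak s$ is the least size of a family of $0$–$1$ sequences which do not all converge along a common infinite set. Thus $\ell_1(\mathfrak s)$ fails (BW). We have $\aleph_1\le\mathfrak t\le\mathfrak s\le2^{\aleph_0}$, and both the continuum hypothesis and Martin's axiom imply $\mathfrak t=\mathfrak s$.

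Large copies of $\ell_1$ were obtained in [14], under additional axioms, from the absence of weak-star convergent convex blocks. In the next theorem they come from the presence of such blocks.

**Theorem 4.2** *If $X$ has* (BW$_s$) *but not* (BW), *then $X$ contains a complemented copy of $\ell_1(\mathfrak t)$.*

*Proof* Let $\{f_n\}\subset B^*$ have no weak-star convergent subsequence. For infinite $A\subset\mathbb N$, let $Z(A)$ be the set of weak-star cluster points of $\{f_n\}_{n\in A}$, and let $d(A)>0$ be its norm diameter. Choose decreasing infinite sets $D_i$ with $d(D_{i+1})\le d(A)+1/i$ for all infinite $A\subset D_i$. Passing to a diagonal subsequence, we may assume that $d(A)=d$ does not depend on $A$.

We first show that for every infinite $A$ there are an infinite $B\subset A$ and $p\in X^*$ with
$$2p-Z(B)\subset Z(A).\tag{4}$$
Write $A=\{a_1<a_2<\cdots\}$. The polygonal curve through the points $f_{a_i}$ is not divergent. So, for some $s\in[0,1]$, the sequence $(1-s)f_{a_i}+sf_{a_{i+1}}$ has a weak-star limit $p$ along an infinite set $I$. With $B=\{a_i:i\in I\}$ and $B'=\{a_{i+1}:i\in I\}$, we get $sZ(B')=p-(1-s)Z(B)$. Comparing diameters gives $s=1/2$, and (4) follows.

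Next we compose two such reflections. Some point of $Z(B)$ is at distance greater than $d/3$ from $p$. Hence there is a unit vector $x$ for which
$$B_1=\{n\in B:\langle p-f_n,x\rangle>d/3\}$$
is infinite. By (4), there are an infinite $A'\subset B_1$ and $p'$ with $2p'-Z(A')\subset Z(B_1)$. In particular, $p'$ is the midpoint of two points of $Z(B_1)$. For $h=2(p-p')$ we obtain
$$Z(A')\cup\big(h+Z(A')\big)\subset Z(A),\qquad\langle h,x\rangle\ge2d/3.\tag{5}$$

By recursion, choose infinite sets $A_\alpha$, $\alpha<\mathfrak t$, decreasing modulo finite sets, with $A_{\alpha+1}=A_\alpha'$. Let $h_\alpha$ and $x_\alpha$ be the corresponding elements in (5). Let $F$ be a finite set of indices, $\beta>\max F$ and $z\in Z(A_\beta)$. Applying (5) in decreasing order of the indices gives
$$z+\sum_{\alpha\in F'}h_\alpha\in Z(A_0)\quad\text{for all }F'\subset F.$$
Consequently $\|\sum_{\alpha\in F}\pm h_\alpha\|\le d$ for all signs. Thus $Hx=(\langle h_\alpha,x\rangle)_\alpha$ defines an operator $H:X\to\ell_1(\mathfrak t)$ of norm at most $d$.

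Define $U:\ell_1(\mathfrak t)\to X$ by $Ue_\alpha=x_\alpha/\langle h_\alpha,x_\alpha\rangle$. By (5), $\|HUe_\alpha-e_\alpha\|\le1/2$ for all $\alpha$. Hence $HU$ is invertible, which proves the theorem. ∎

**Theorem 4.3** *Assume that $K$ is not compact and that at least one of the following holds:*

(a) *$X$ contains no complemented copy of $\ell_1(\omega_1)$;*

(b) *$X\times X$ is isomorphic to a quotient of $X$;*

(c) *$\mathfrak t=\mathfrak s$.*

*Then the following statements are equivalent.*

(i) *$X$ has* (BW).

(ii) GVI$(T,K)$ *has a solution for every regular $(S)_+^1$ mapping $T$.*

(iii) VI$(T,K)$ *has a solution for every bounded continuous $(S)_+^1$ operator $T$.*

*Proof* By Theorems 3.2 and 3.3, it suffices to show that (BW$_s$) implies (BW). This follows from Theorem 4.2 in case (a), and from Lemma 4.1 in case (b). In case (c), a counterexample would have $\ell_1(\mathfrak s)\cong\ell_1(\mathfrak s)\times\ell_1(\mathfrak s)$ as a quotient, contrary to Lemma 4.1. ∎

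Condition (a) holds for every space $C(\Omega)$ with $\Omega$ compact, because its dual is weakly sequentially complete. In particular, (iii) fails for every noncompact $K$ in $\ell_\infty$ or $L_\infty[0,1]$.

## 5 Solvability without the weak-star Bolzano–Weierstrass property

In this section we show that the assumptions (a)–(c) of Theorem 4.3 cannot all be omitted in ZFC.

### A lemma on branches

We use the boundary bumping theorem [16, Chap. V] in the following form. If $\varphi$ is a continuous real function on a metric continuum $C$, $p\in C$, and $\min_C\varphi\le c\le\varphi(p)$, then the component of $p$ in $\{\varphi\ge c\}$ meets $\{\varphi=c\}$.

Let $E$ be the $\ell_1$-sum of a sequence of finite-dimensional normed spaces. Its unit ball $B_E$ is compact for a metric $d$ inducing coordinatewise convergence. For $u\in E$, let $|u|_j$ be the norm of its $j$th coordinate. Let $\operatorname{gap}(u)$ be the largest of these numbers minus the second largest, counted with multiplicity.

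**Lemma 5.1** *Every branch $\Gamma$ in $B_E$ contains a sequence $\{(t_k,u_k)\}$ such that $t_k\to\infty$, $\{u_k\}$ has a coordinatewise limit $u$, and $\operatorname{gap}(u_k-u)\to0$.*

*Proof* Suppose not. Convergence refers to $d$ unless the norm is mentioned. Let $\pi$ be the projection onto $B_E$. A sequence of points, or of continua, is *late* if its $k$th term lies in $\pi(\Gamma\cap\{t\ge n_k\})$ for some $n_k\to\infty$.

If $\{u_k\}$ is late and converges to $u$, then $\liminf\operatorname{gap}(u_k-u)>0$. For large $k$, the vector $u_k-u$ thus has a unique largest coordinate. Its index $j_k$ will be called the *leading index*. Clearly $j_k\to\infty$. Since $|u|_j\to0$ as $j\to\infty$,
$$\liminf\big(|u_k|_{j_k}-|u_k|_{i_k}\big)>0\quad\text{whenever }i_k\to\infty,\ i_k\ne j_k.\tag{6}$$
In particular, $\liminf|u_k|_{j_k}>0$.

A late sequence of continua $\{C_k\}$ is *switching* if it has two convergent selections whose leading indices differ for all large $k$. Subsequences of switching sequences are switching. By (6) and compactness, we have:

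(∗) If a late sequence of continua $\{C_k\}$ has a convergent selection with leading indices $j_k$, and $\min_{u\in C_k}|u|_{j_k}\to0$, then it has a switching subsequence.

*Step 1. If $\{C_k\}$ is switching and $j_k\to\infty$, then $\min_{u\in C_k}|u|_{j_k}\to0$.*

Otherwise these minima exceed $2c>0$ along a subsequence. Let $r$ be the largest integer for which there are a switching sequence $\{C_k\}$, a number $c'>c$, and $r$-element sets $F_k\subset\mathbb N$ with $\min F_k\to\infty$, such that
$$|u|_j\ge c'\quad\text{for all }u\in C_k,\ j\in F_k.$$
Then $1\le r\le1/c$. Fix such data.

Suppose that, along a subsequence, a convergent selection $u_k\in C_k$ has leading indices $i_k\notin F_k$. By (6), $|u_k|_{i_k}>c'$ for large $k$. Take $c<c''<c'$, and let $C_k'$ be the component of $u_k$ in $\{u\in C_k:|u|_{i_k}\ge c''\}$. Either $C_k'=C_k$, or $C_k'$ contains a point with $|u|_{i_k}=c''$. By (6), $i_k$ is not the leading index of a convergent subsequence of such points. In either case $\{C_k'\}$ has a switching subsequence, and the sets $F_k\cup\{i_k\}$ contradict the maximality of $r$.

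Thus all leading indices eventually belong to $F_k$. For $j\in F_k$, consider the open set where $|u|_j>|u|_i$ for all other $i\in F_k$. These sets are disjoint, and for large $k$ two of them meet $C_k$, because $\{C_k\}$ is switching. By connectedness, some $w_k\in C_k$ lies in none of them. A convergent subsequence of $\{w_k\}$ contradicts (6).

*Step 2. A switching sequence exists.*

Put $\Gamma_0=\Gamma$. Given a branch $\Gamma_{n-1}$, choose $a\ge n$ among its values of $t$. Its closure in $[0,\infty]\times B_E$ is a continuum. By boundary bumping, this closure contains a continuum in $\{t\ge a\}$ joining $\{t=\infty\}$ to a point $(a,z_n)$. A second application gives, for each integer $N>a$, a continuum $H_{n,N}\subset\Gamma_{n-1}\cap\{a\le t\le N\}$ joining $(a,z_n)$ to $\{t=N\}$. The closure $\Gamma_n$ of $\bigcup_NH_{n,N}$ in $[0,\infty)\times B_E$ is a branch contained in $\Gamma_{n-1}\cap\{t\ge n\}$.

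Take $v\in\bigcap_n\overline{\pi(\Gamma_n)}$. For each $n$, there is a late sequence in $\bigcup_N\pi(H_{n,N})$ converging to $v$, and its leading indices tend to infinity. We can therefore choose $N$ and $u_n\in C_n:=\pi(H_{n,N})$ so that $d(u_n,v)<1/n$ and the index $j_n$ of the largest coordinate of $u_n-v$ satisfies $|z_n|_{j_n}<1/n$. Since $z_n\in C_n$, (∗) applies.

*Step 3. The family $\mathcal Z$ of Hausdorff limits of switching sequences has a minimal member.*

Let $Z_1\supset Z_2\supset\cdots$ belong to $\mathcal Z$, and take $v\in\bigcap_iZ_i$. A switching sequence converging to $Z_i$ has a selection converging to $v$. By Step 1, we can choose a term $C_i$ of this sequence and $u_i\in C_i$ such that:

- $C_i\subset\pi(\Gamma\cap\{t\ge i\})$, and $C_i$ is within $1/i$ of $Z_i$;
- $d(u_i,v)<1/i$;
- $\min_{C_i}|u|_{j_i}<1/i$, where $j_i$ is the index of the largest coordinate of $u_i-v$.

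By (∗) and compactness of the hyperspace, $\bigcap_iZ_i$ contains a member of $\mathcal Z$.

Now enumerate a base $\{U_i\}$ of $B_E$. Choose decreasing $Z_i\in\mathcal Z$, with $Z_i\cap U_i=\emptyset$ whenever this is possible. Any member of $\mathcal Z$ inside $\bigcap_iZ_i$ is minimal.

*Step 4. The contradiction.*

Let $Z\in\mathcal Z$ be minimal. The norm is lower semicontinuous on $Z$, so its restriction to $Z$ has a point of continuity $v$. Since $E$ is an $\ell_1$-sum, every sequence in $Z$ converging to $v$ does so in norm.

Let $\{C_k\}$ be switching with limit $Z$, and let $v_k\in C_k$ converge to $v$ with leading indices $j_k$. Fix a large integer $m$. For large $k$, let $C_k^m$ be the component of $v_k$ in $\{u\in C_k:|u|_{j_k}\ge1/m\}$. By Step 1 and boundary bumping, it contains a point with $|u|_{j_k}=1/m$.

Also by Step 1, $\{C_k^m\}_k$ has no switching subsequence. Hence any selection from it which converges along a subsequence eventually has leading indices $j_k$, and its limit lies in $Z$. By compactness, for all large $k$:

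(∗∗) For every $u\in C_k^m$ there is $z\in Z$ with $d(u,z)<1/m$ and $|u-z|_{j_k}=\max_j|u-z|_j$.

Choose such $k=k(m)$, increasing with $m$, and rename $C^m_{k(m)},v_{k(m)},j_{k(m)}$ as $C_m,v_m,j_m$. If $u_m\in C_m$ converges to $v$ along a subsequence, the points $z_m$ given by (∗∗) converge to $v$ in norm. So the leading indices of any such selection are eventually $j_m$.

Choose $w_m\in C_m$ with $|w_m|_{j_m}=1/m$. Along a subsequence these points converge, with leading indices $i_m\ne j_m$. By (6), for large $m$ the set
$$\{u\in C_m:|u|_{i_m}\ge|u|_{j_m}\}$$
contains $w_m$ but not $v_m$. The component $H_m$ of $w_m$ in this set therefore contains a point of equality. By (6), $\{H_m\}$ has a switching subsequence, which we may assume to converge. Its limit lies in $Z$, and so equals $Z$.

Hence some selection $u_m\in H_m$ converges to $v$. Its leading indices are $j_m$, although $|u_m|_{i_m}\ge|u_m|_{j_m}$. This contradicts (6). ∎

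### The set-theoretic assumptions

We shall use the following statements.

(H1) $2^{\aleph_0}=\aleph_2$, and any $\aleph_1$ bounded real sequences converge along a common infinite set.

(H2) For any family of $\aleph_1$ functions $f:\mathbb N\to\mathbb N$, there are sets $\Lambda_k$ with $|\Lambda_k|\le2^k$ such that each $f$ satisfies $f(k)\in\Lambda_k$ for all large $k$. In particular, one function eventually dominates every member of the family.

(H3) $2^{\mathbb N}$ is the union of an increasing family $\{R_\xi\}_{\xi<\omega_1}$ of proper subsets, each closed under arithmetical definability from finitely many of its members.

**Lemma 5.2** *If ZFC is consistent, then so is ZFC together with* (H1)–(H3).

*Proof* We use the method of intersecting a forcing with a chain of elementary submodels, due to Goldstern, Kellner, Mejía and Shelah [10].

Start with the generalized continuum hypothesis. Let $P$ add $\aleph_3$ Cohen reals and then perform a finite support iteration of length $\omega_2$. At step $\alpha$, add an infinite set $D_\alpha$ almost contained in every member of a free ultrafilter of the current model. Add also a sequence $\Lambda^\alpha$ which serves in (H2) for all functions of that model. Both are standard ccc forcings [2]. In the extension $V[G]$, every bounded sequence converges along $D_\alpha$, and every function is captured by $\Lambda^\alpha$, for all sufficiently large $\alpha<\omega_2$.

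In $V$, take an increasing chain $\{\mathcal M_\xi\}_{\xi<\omega_1}$ of elementary submodels of a large $H(\chi)$, each of size $\aleph_2$ and closed under countable sequences. Require that $\mathcal M_\xi\in\mathcal M_{\xi+1}$, and that $\mathcal M_0$ contain $P$ and nice names for all $D_\alpha$ and $\Lambda^\alpha$. The union $\mathcal M$ is closed under countable sequences too. By the ccc, $P\cap\mathcal M$ and all $P\cap\mathcal M_\xi$ are complete suborders of $P$. The reals added by each are those with nice names in the corresponding submodel.

The model $V[G\cap\mathcal M]$ has at most $\aleph_2$ reals and contains all $D_\alpha$ and $\Lambda^\alpha$. Hence it satisfies (H1) and (H2). Its reals are the union of the sets $R_\xi=2^{\mathbb N}\cap V[G\cap\mathcal M_\xi]$. As $P$ adds $\aleph_3$ reals, elementarity gives a name in $\mathcal M_{\xi+1}$ for a real outside $R_\xi$. This proves (H3). ∎

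### The construction

The use of almost nested families to destroy weak-star sequential compactness goes back to Haydon [13] and to Hagler and Odell [12]. Here the sets also carry linear relations, which will force convergence along each branch.

A *cell* is a pair $(Q,N)$, where $Q\subset\mathbb N$ is finite and nonempty, and $N$ is a subspace of $\ell_1(Q)$ with $\operatorname{dist}(e_a,N)=1$ for every $a\in Q$. It lies *below* $(Q',N')$ if $Q\subset Q'$ and $N\subset N'$. Intersections of cells refer to the sets $Q$. A *frame* is an infinite sequence of disjoint cells, and its *support* is the union of their sets.

A *test sequence* is a bounded sequence $\{\mu_k\}$ in $\ell_1$ of nonnegative rational vectors with disjoint finite supports. We write $\mu_k(S)=\sum_{a\in S}\mu_k(a)$. Test sequences and sequences of finite sets are identified with elements of $2^{\mathbb N}$ by a recursive coding.

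Give $B_{\ell_1}$ the coordinatewise topology. Under (H1), list as $\{(\Gamma_\beta,M_\beta)\}_{\beta<\omega_2}$ all pairs consisting of a branch in $B_{\ell_1}$ and an infinite subset of $\mathbb N$.

**Lemma 5.3** *Assume* (H1)–(H3). *For $\beta<\omega_2$ there are frames $\mathcal P_\beta=\{(Q_k^\beta,N_k^\beta)\}_k$ with supports $S_\beta$, and ordinals $\xi_\beta<\omega_1$, satisfying the following conditions.*

(i) *If $\gamma<\beta$, then all but finitely many cells of $\mathcal P_\gamma$ either miss $S_\beta$ or lie below a cell of $\mathcal P_\beta$.*

(ii) *The set $S_\gamma\cap S_\beta$ is finite for all but countably many $\gamma<\beta$, and for every $\gamma<\beta$ with $\xi_\gamma=\xi_\beta$.*

(iii) *$\liminf_k\mu_k(S_\beta)=0$ for every test sequence in $R_{\xi_\beta}$.*

(iv) *Every $Q_k^\beta$ meets $M_\beta$. There are $v\in\ell_1$ and $(t_k,v_k)\in\Gamma_\beta$ with $t_k\to\infty$ and $\operatorname{dist}(v_k-v,N_k^\beta)\to0$.*

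*Proof* Suppose that the construction is complete below $\beta$. By (ii), we can write $\beta$ as an increasing union of countable sets $I_\eta$, $\eta<\omega_1$, such that
$$\gamma\in I_\eta,\quad\delta<\gamma,\quad S_\delta\cap S_\gamma\text{ infinite}\quad\Longrightarrow\quad\delta\in I_\eta.\tag{7}$$

*Step 1. Relations compatible with countably many frames.*

Fix $\eta$ and enumerate the frames indexed by $I_\eta$. By (i), we can delete finitely many cells from the $i$th frame so that each remaining cell lies in $[i,\infty)$ and is comparable with every cell of the first $i-1$ frames that it meets. Each integer then belongs to finitely many remaining cells, and these form a chain. The maximal remaining cells, together with the cells $(\{a\},\{0\})$ for uncovered integers $a$, form a frame $\{(Q_j,N_j)\}$ with support $\mathbb N$.

Let $L^\eta$ be the span of the spaces $N_j$. For each $\gamma\in I_\eta$, it contains all but finitely many $N_k^\gamma$. Let $E$ be the $\ell_1$-sum of the spaces $\ell_1(Q_j)/N_j$, and let $\rho:\ell_1\to E$ be the quotient mapping. Apply Lemma 5.1 to the image of $\Gamma_\beta$ and pass to a subsequence. We obtain $(t_k,v_k)\in\Gamma_\beta$ and $v^\eta\in\ell_1$ with
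$$t_k\to\infty,\qquad v_k\to v^\eta\text{ coordinatewise},\qquad\operatorname{gap}\rho(v_k-v^\eta)\to0.$$

Passing to a further subsequence, choose finitely supported rational vectors $y_k$ with $\|v_k-v^\eta-y_k\|\to0$, and points $m_k\in M_\beta$. We arrange that the set $Q_j$ containing $m_k$ misses $\operatorname{supp}y_k$, and that $\mu_k=|y_k|+e_{m_k}$ is a test sequence. By (H1), we may assume that $\lim_k\mu_k(S_\gamma)$ exists for all $\gamma<\beta$.

This test sequence belongs to some $R_\xi$, so by (iii) the limit is zero when $\xi_\gamma\ge\xi$. For each fixed value of $\xi_\gamma$, the supports are almost disjoint, so only countably many of their limits are positive. Hence there is $\eta'>\eta$ such that $\mu_k(S_\gamma)\to0$ for all $\gamma\in\beta\setminus I_{\eta'}$.

By domination, we can pass to a subsequence such that, for each of these $\gamma$, we have $\mu_k(S_\gamma)\le4^{-k}$ for large $k$. Apply (H2) to the functions $k\mapsto S_\gamma\cap\operatorname{supp}\mu_k$. Remove from $\operatorname{supp}\mu_k$ all sets in $\Lambda_k$ of $\mu_k$-mass at most $4^{-k}$, and call the remainder $A_k$. The removed mass is at most $2^{-k}<1$. Thus $m_k\in A_k$, $\min A_k\to\infty$, and
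$$A_k\cap S_\gamma=\emptyset\text{ for large }k,\quad\text{for each }\gamma\in\beta\setminus I_{\eta'}.\tag{8}$$

Put
$$w_k=y_k1_{A_k}+\operatorname{gap}\big(\rho(y_k1_{A_k})\big)\,e_{m_k}\in\ell_1(A_k).$$
Then $\|v_k-v^\eta-w_k\|\to0$. Moreover, $|\rho w_k|_j\le\sum_{i\ne j}|\rho w_k|_i$ for every $j$. If $a\in Q_j$ and $\lambda\in\mathbb R$, it follows that
$$\|\rho(e_a-\lambda w_k)\|\ge1-|\lambda|\,|\rho w_k|_j+|\lambda|\sum_{i\ne j}|\rho w_k|_i\ge1.$$
Therefore
$$\operatorname{dist}(e_a,L^\eta+\mathbb Rw_k)=1\quad\text{for all }a\text{ and }k.\tag{9}$$
We denote the objects just obtained by $t_k^\eta,v_k^\eta,A_k^\eta,w_k^\eta$.

*Step 2. A frame compatible with all earlier frames.*

Since $\ell_1$ is separable, there is $v$ each of whose norm neighborhoods contains $v^\eta$ for uncountably many $\eta$. Choose $\eta_j$ with $\eta_{j+1}\ge\eta_j'$ and $\|v^{\eta_j}-v\|\to0$. Write $I=\bigcup_jI_{\eta_j}$ as an increasing union of finite sets $F_j\subset I_{\eta_j}$.

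For given $j$ and $k$, collect all cells of the frames $\mathcal P_\gamma$, $\gamma\in F_j$, which meet $A_k^{\eta_j}$. Let $Q_{j,k}$ be the union of $A_k^{\eta_j}$ and their sets. Let $N_{j,k}$ be the span of $w_k^{\eta_j}$ and their subspaces.

Fix $j$. Then $\min Q_{j,k}\to\infty$ as $k\to\infty$. By (9), $(Q_{j,k},N_{j,k})$ is a cell for large $k$. For large $k$, it also lies above every cell of $\mathcal P_\gamma$, $\gamma\in F_j$, that it meets. Indeed, such a cell is collected or, by (i), comparable with a collected cell, and a cell above a collected one is itself collected.

If $\delta\in\beta\setminus I$, then $S_\delta\cap Q_{j,k}=\emptyset$ for all $k$ beyond some number $f_\delta(j)$. To see this, note that $S_\delta$ eventually misses $A_k^{\eta_j}$ by (8), and let $\gamma\in F_j$. If $\delta<\gamma$, then $S_\delta\cap S_\gamma$ is finite by (7). If $\delta>\gamma$ and $k$ is large, a collected cell of $\mathcal P_\gamma$ meeting $S_\delta$ would be contained in $S_\delta$ by (i). Then $S_\delta$ would meet $A_k^{\eta_j}$.

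Using (H2), choose $k(j)$ eventually dominating every $f_\delta$. Take it so large that the preceding properties hold, the sets $Q_{j,k(j)}$ are disjoint, and
$$t_{k(j)}^{\eta_j}\ge j,\qquad\|v_{k(j)}^{\eta_j}-v^{\eta_j}-w_{k(j)}^{\eta_j}\|<1/j.$$
The cells $(Q_{j,k(j)},N_{j,k(j)})$ form a frame satisfying (i) and (iv). Its support has finite intersection with $S_\delta$ for every $\delta\in\beta\setminus I$. These properties pass to subframes.

*Step 3. Choice of a subframe.*

Reindex the sets of this frame as $\{Q_s\}$, where $s$ runs over the finite binary words. Choose $\xi_\beta$ larger than all $\xi_\gamma$, $\gamma\in I$, and so that this indexed family belongs to $R_{\xi_\beta}$. For $r\in2^{\mathbb N}$, put $S(r)=\bigcup_nQ_{r|n}$. These sets are almost disjoint. Take $r\notin R_{\xi_\beta}$, and let $\mathcal P_\beta$ be the subframe with support $S(r)$. Then (ii) holds.

If (iii) fails, there are a test sequence in $R_{\xi_\beta}$, a rational $\varepsilon>0$ and $k_0$ such that $r$ belongs to
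$$D=\{r'\in2^{\mathbb N}:\mu_k(S(r'))\ge\varepsilon\text{ for all }k\ge k_0\}.$$
By almost disjointness and boundedness, $D$ is finite. Each inequality depends on finitely many digits of $r'$. So $D$ is the set of infinite paths through a binary tree which is arithmetical in $\{\mu_k\}$ and $\{Q_s\}$.

Choose $n$ such that $r|n$ distinguishes $r$ in $D$. By König's lemma, a word extending $r|n$ is an initial segment of $r$ exactly when it has arbitrarily long extensions in the tree. Hence $r\in R_{\xi_\beta}$, a contradiction. ∎

**Theorem 5.4** *Assume* (H1)–(H3). *Then there is a closed subspace $X$ of $\ell_\infty$, containing $c_0$, which has* (BW$_c$) *but not* (BW).

*Proof* Define $x_\beta$ in the unit ball of $\ell_\infty$ as follows. For even $k$, use the Hahn–Banach theorem to choose its restriction to $Q_k^\beta$ so that it annihilates $N_k^\beta$ and equals $1$ at a point of $M_\beta$. Let $x_\beta$ vanish elsewhere. Let $X$ be the closed span of $c_0$ and all $x_\beta$.

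The sequence $x_\beta$ takes both values $0$ and $1$ infinitely often on $M_\beta$. Hence the coordinate functionals have no weak-star convergent subsequence, and (BW) fails.

Let $\Gamma$ be a branch in $B^*$. Restriction to $c_0$ maps it onto some $\Gamma_\beta$. Take $v$ and $(t_k,v_k)$ as in Lemma 5.3(iv), and choose $(t_k,y_k)\in\Gamma$ with $y_k|_{c_0}=v_k$. Regarding $\ell_1$ as a subspace of $X^*$, write $y_k=v_k+z_k$, where $z_k$ vanishes on $c_0$.

If $\delta\ge\beta$, then $x_\delta$ annihilates $N_k^\beta$ for large $k$, by its definition and Lemma 5.3(i). Thus $\langle v_k,x_\delta\rangle\to\langle v,x_\delta\rangle$. By the almost disjointness in Lemma 5.3(ii),
$$\sum_{\delta:\ \xi_\delta=\xi}|\langle z_k,x_\delta\rangle|\le\|z_k\|\quad\text{for every }\xi<\omega_1.$$
So, apart from at most $\aleph_1$ indices $\delta$, we have $\langle z_k,x_\delta\rangle=0$ for all $k$.

It follows that $\{\langle y_k,x_\delta\rangle\}_k$ converges for all but at most $\aleph_1$ indices $\delta$. By (H1), a subsequence of $\{y_k\}$ converges also at the remaining $x_\delta$ and at the unit vectors of $c_0$. Being bounded, it is weak-star convergent. ∎

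**Theorem 5.5** *If ZFC is consistent, then the following statement can be neither proved nor refuted in ZFC:*

> *Let $K$ be a convex, weakly compact, noncompact subset of a Banach space $X$. If* GVI$(T,K)$ *has a solution for every regular $(S)_+^1$ mapping $T$, then $X$ has* (BW).

*The same is true with bounded continuous single valued operators in place of regular mappings.*

*Proof* Both versions follow from the continuum hypothesis, by Theorem 4.3. In the model of Lemma 5.2, take $X$ from Theorem 5.4, and let $K$ be the closed convex hull of the unit vectors of $c_0$. By Theorem 3.2, both versions fail. ∎

**Remark 5.6** In the space of Theorem 5.4, the existence theorem holds on every $K$. Yet, by Theorem 2.2, each noncompact $K$ carries a bounded continuous $(S)_+^1$ operator which fails the $(S)_+$ condition. By Lemma 4.1 and Theorem 3.3, the existence theorem fails in the square of this space.

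For regular multivalued mappings on a noncompact $K$, outside the cases of Theorem 4.3, we have proved only that (BW$_c$) is sufficient and (BW$_s$) is necessary for solvability. We do not know whether these two properties can differ.

## References

1. Amir, D., Lindenstrauss, J.: The structure of weakly compact sets in Banach spaces. Ann. Math. **88**, 35–46 (1968)
2. Bartoszyński, T., Judah, H.: Set Theory: On the Structure of the Real Line. A K Peters, Wellesley (1995)
3. Blass, A.: Combinatorial cardinal characteristics of the continuum. In: Handbook of Set Theory, pp. 395–489. Springer, Dordrecht (2010)
4. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
5. Browder, F.E.: Existence theorems for nonlinear partial differential equations. Proc. Symp. Pure Math. **16**, 1–60 (1970)
6. Chiang, Y.: The $(S)_+^1$ condition for generalized vector variational inequalities. J. Optim. Theory Appl. **124**, 581–594 (2005)
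7. Chiang, Y., Wang, R.-Y.: The $(S)_+$ condition on generalized variational inequalities. J. Glob. Optim. **42**, 467–474 (2008)
8. Cubiotti, P., Yao, J.C.: Multivalued $(S)_+^1$ operators and generalized variational inequalities. Comput. Math. Appl. **29**(12), 49–56 (1995)
9. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Am. Math. Soc. **3**, 170–174 (1952)
10. Goldstern, M., Kellner, J., Mejía, D.A., Shelah, S.: Controlling cardinal characteristics without adding reals. arXiv:2006.09826 (2020)
11. Guo, J.S., Yao, J.C.: Variational inequalities with nonmonotone operators. J. Optim. Theory Appl. **80**, 63–74 (1994)
12. Hagler, J., Odell, E.: A Banach space not containing $\ell_1$ whose dual ball is not weak\* sequentially compact. Illinois J. Math. **22**, 290–294 (1978)
13. Haydon, R.: On Banach spaces which contain $\ell^1(\tau)$ and types of measures on compact spaces. Israel J. Math. **28**, 313–324 (1977)
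14. Haydon, R., Levy, M., Odell, E.: On sequences without weak\* convergent convex block subsequences. Proc. Am. Math. Soc. **100**, 94–98 (1987)
15. Isac, G., Gowda, M.S.: Operators of class $(S)_+^1$, Altman's condition and the complementarity problem. J. Fac. Sci. Univ. Tokyo Sect. IA Math. **40**, 1–16 (1993)
16. Nadler, S.B., Jr.: Continuum Theory: An Introduction. Marcel Dekker, New York (1992)
17. Sion, M.: On general minimax theorems. Pacific J. Math. **8**, 171–176 (1958)
18. Solan, E., Solan, O.N.: Browder's theorem through Brouwer's fixed point theorem. arXiv:2107.02428 (2021)
19. Troyanski, S.L.: On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Studia Math. **37**, 173–180 (1971)
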